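# Totally Positive Bandlimited Kernels on an Interval and Their Use in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing with a totally positive kernel creates no new changes of sign. No nonconstant even bandlimited kernel is totally positive on the whole line, but a density estimator needs this property only on an interval containing the data. We study the even kernels $K$ of exponential type at most $\sigma$ for which $K(x-y)$ is totally positive on an interval of length $\ell$. We show that the Kaiser window $I_0(\sigma\sqrt{\ell^2-t^2})$, the usual substitute for the first Slepian function, is such a kernel for all $\sigma$ and $\ell$. We prove that every such kernel satisfies $-K'(t)/K(t)\le\sigma\tan(\pi t/2\ell)$ for $0\le t<\ell$. This is sharp whenever $2\sigma\ell/\pi$ is an integer, and it forces a width of order at least $\sqrt{\ell/\sigma}$ as $\sigma\to\infty$. We also parametrize all normalized even bandlimited kernels that are totally positive on some length greater than $\ell$: they correspond one to one to bounded sequences of positive numbers. These results give a semi-wavelet density estimator on a bounded interval whose mean crosses no level more often than the density does. Its bias has the least order possible for even totally positive kernels of the same bandwidth.

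**Keywords** Bandlimited functions; Kaiser window; Kernel density estimation; Nahm's equations; Semi-wavelets; Total positivity.

**Mathematics Subject Classification** Primary 42A82, 15B48; Secondary 62G07, 42C40, 37K10.

## 1. Introduction and Notation

Walter and Shen (2005) used Slepian functions to build a density estimator that is bandlimited and is meant to avoid the negative values and oscillations of orthogonal series. Their idea was to require good behavior of the kernel only locally. Their Lemma 1 shows that at bandwidth $\sigma=2^m\pi$ the kernel is positive for $|x-y|\le\pi/(2\sigma)$.

Positivity keeps a weighted average between the extreme values of a function, but it allows new ripples between them. The classical condition that prevents new changes of sign is total positivity. On the whole line it cannot be combined with bandlimiting: by the theorem of Schoenberg (1951), the Fourier transform of a nonzero integrable totally positive function has no zeros. We therefore impose it locally as well.

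**Definition 1.** Let $\sigma,\ell>0$. A *$\sigma$-bandlimited kernel* is an even entire function $K$ of exponential type at most $\sigma$, real on the real line, with $K(0)>0$. It is *totally positive on length $\ell$*, written $K\in TP(\sigma,\ell)$, if

$$\det[K(x_j-y_k)]_{j,k=1}^n\ge0 \tag{1}$$

for every $n$ and all $x_1<\dots<x_n$, $y_1<\dots<y_n$ in an open interval $I$ of length $\ell$.

Only the values of $K$ on $(-\ell,\ell)$ appear in (1). We answer three questions about this class.

* *Does it contain kernels of Slepian type?* It contains the Kaiser window $I_0(\sigma\sqrt{\ell^2-t^2})$ for every $\sigma$ and $\ell$ (Theorem 1). It also contains the kernel of a family of semi-wavelets (Proposition 2).
* *How narrow can its members be?* All of them satisfy $K(t)\ge K(0)\cos^{2\sigma\ell/\pi}(\pi t/2\ell)$ on $(-\ell,\ell)$ (Theorem 2).
* *How can they all be described?* Those that remain totally positive slightly beyond length $\ell$ are freely parametrized by bounded positive sequences (Theorem 3).

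The theory on the whole line is treated in Karlin (1968), with more recent work in Gröchenig and Stöckler (2013) and Belton et al. (2023). Two local examples are classical. Powers of the cosine were studied by Pólya and Schoenberg (1958). The sinc function belongs to $TP(\sigma,\pi/\sigma)$ because, up to positive factors, it is the Löwner (1934) kernel of the tangent. Its Hankel determinants were studied by Celsus et al. (2022). The closest analogue of Theorem 2 known to us is the extremal property of Bernstein operators found by Berens and DeVore (1980). That of Theorem 3 is the parametrization of finite triangular totally positive Toeplitz matrices by Rietsch (2003).

### 1.1. *Some Classical Facts*

We shall use the following.

(F1) If a bounded continuous kernel satisfies (1) and $h$ is integrable on $I$, then $\int_IK(x-y)h(y)\,dy$ has no more sign changes on $I$ than $h$ (Karlin, 1968, Ch. 5).

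(F2) If the Wronskians $W(f_1,\dots,f_k)$, $1\le k\le n$, are positive on an interval, then $\det[f_k(x_j)]>0$ for $x_1<\dots<x_n$ in it (Pólya, 1922).

(F3) A matrix whose minors are all nonnegative is a limit of matrices whose minors are all positive (Whitney, 1952).

(F4) Let $w\ge0$ be integrable on $[-\sigma,\sigma]$, with $\log w(\sigma\cos\theta)$ integrable in $\theta$. Let $h_n(w)$ be the least value of $\int P^2w$ over monic polynomials $P$ of degree $n$. Then (Szegő, 1975, Sec. 12.7)

$$\lim_{n\to\infty}(2/\sigma)^{2n}h_n(w)=\pi\sigma\exp\Big(\frac1\pi\int_0^\pi\log w(\sigma\cos\theta)\,d\theta\Big).$$

### 1.2. *Hankel Determinants*

Let $K\in TP(\sigma,\ell)$. The symmetric matrices $[K(x_j-x_k)]$ have nonnegative principal minors and hence are positive semidefinite. By taking divided differences we see that the same is true of $[m_{j+k}]$, where $m_k=(-i)^kK^{(k)}(0)$. By Hamburger's theorem the $m_k$ are the moments of a positive measure $\mu$. Since $\limsup|m_k|^{1/k}\le\sigma$ and the odd moments vanish,

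$$K(t)=\int_{[-\sigma,\sigma]}e^{it\xi}\,d\mu(\xi),\qquad \mu\ge0\text{ and even}. \tag{2}$$

We call any kernel of the form (2) *positive definite*. Its *rank* $r\le\infty$ is the number of points in the support of $\mu$. We put $H_0=1$ and

$$H_n(t)=\det[(-1)^kK^{(j+k)}(t)]_{j,k=0}^{n-1}.$$

For a positive definite kernel, Heine's formula gives

$$H_n(t)=\det\Big[\int\xi^{j+k}e^{it\xi}d\mu\Big]=\frac1{n!}\int\prod_{j<k}(\xi_j-\xi_k)^2\prod_{j=1}^ne^{it\xi_j}d\mu(\xi_j). \tag{3}$$

Thus $H_n$ is entire, even, and real on the real line. Moreover $H_n(0)>0$ for $n\le r$, and $H_n\equiv0$ for $n>r$.

For any smooth $K$, the Desnanot–Jacobi identity gives

$$H_{n+1}H_{n-1}=(H_n')^2-H_nH_n''. \tag{4}$$

Wherever the denominators do not vanish we define $a_0=0$ and

$$a_n=\frac{H_{n+1}H_{n-1}}{H_n^2}=-(\log H_n)''\quad(1\le n\le r),\qquad b_n=\Big(\log\frac{H_n}{H_{n+1}}\Big)'\quad(0\le n<r).$$

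In particular $b_0=-K'/K$, and $a_r=0$ if $r$ is finite. These functions satisfy the Toda equations

$$a_n'=a_n(b_{n-1}-b_n)\quad(1\le n<r),\qquad b_n'=a_{n+1}-a_n\quad(0\le n<r). \tag{5}$$

At $t=0$ we have $b_n=0$, and the numbers $\sqrt{a_n(0)}$ are the off-diagonal entries of the Jacobi matrix of $\mu$. That matrix has norm at most $\sigma$.

**Lemma 1.** *A positive definite $\sigma$-bandlimited kernel of rank $r$ belongs to $TP(\sigma,\ell)$ if and only if $H_n>0$ on $(-\ell,\ell)$ for all $n\le r$.*

*Proof.* Sufficiency is the usual Wronskian argument. Let $n\le r$. By (F2), applied in $y$ to the functions $K^{(j)}(x-y)$, we have $\det[K^{(j)}(x-y_k)]>0$. These are the Wronskians in $x$ of the functions $K(x-y_k)$, so a second use of (F2) gives strict inequality in (1). The minors of order greater than $r$ vanish.

For necessity we need an inequality for matrices with nonnegative minors. Let $R,R'$ be sets of $n$ rows, with all of $R$ before $R'$. Let $C$ be a set of $n-1$ columns, followed by columns $c<c'$. Writing $\Delta$ for a minor, we claim

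$$\Delta(R,Cc)\,\Delta(R',Cc')\ge\Delta(R,Cc')\,\Delta(R',Cc). \tag{6}$$

By (F3) we may assume that all minors are positive. Let $W$ consist of $n$ consecutive rows of $R\cup R'$, and let $W'$ be the next such set. The Desnanot–Jacobi identity gives

$$\Delta(W,Cc)\Delta(W',Cc')-\Delta(W,Cc')\Delta(W',Cc)=\Delta(W\cap W',C)\,\Delta(W\cup W',Ccc')>0.$$

Hence $\Delta(W,Cc')/\Delta(W,Cc)$ increases as $W$ moves from $R$ to $R'$, which proves (6).

Now let $K\in TP(\sigma,\ell)$. Divide (1) by Vandermonde determinants and let the points coalesce. This gives $H_n\ge0$ on $(-\ell,\ell)$. Suppose that $n\le r$ is the least index for which $H_n(x_0-y_0)=0$ with some $x_0,y_0\in I$.

For $x,y\in I$ with $y>y_0$, let $\Gamma(x,y)$ be the determinant $H_n(x-y_0)$ with its last column replaced by $(K^{(j)}(x-y))_{0\le j<n}$. It is a limit of positive multiples of minors, so $\Gamma\ge0$. In (6) let the rows $R$ tend to $x_0$, the rows $R'$ to $x>x_0$, and the columns $Cc$ to $y_0$, and take $c'=y$. Both sides carry the same Vandermonde factors, and we obtain

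$$0=H_n(x_0-y_0)\,\Gamma(x,y)\ge\Gamma(x_0,y)\,H_n(x-y_0).$$

Since $H_n$ is analytic and not identically zero, we can choose $x$ with $H_n(x-y_0)>0$. Hence $\Gamma(x_0,y)=0$ for all $y>y_0$ in $I$.

Expansion along the last column now gives a differential equation for $K$ with constant coefficients, of order $n-1$, whose leading coefficient is $H_{n-1}(x_0-y_0)\neq0$. By (2) this forces $r\le n-1$, a contradiction. ∎

This already strengthens the lemma of Walter and Shen.

**Proposition 1.** *Every positive definite $\sigma$-bandlimited kernel belongs to $TP(\sigma,\pi/(2\sigma))$. The kernel $\cos\sigma t$ shows that this length cannot be increased in general.*

Indeed, let $|t|<\pi/(2\sigma)$ and $n\le r$. Then $\operatorname{Re}\int|P|^2e^{it\xi}d\mu>0$ for every nonzero polynomial $P$ of degree less than $n$. The matrix in (3) is therefore nonsingular, and $H_n$ keeps the sign of $H_n(0)$.

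We shall also need estimates that are uniform in $n$. Put $D_n=H_n/H_n(0)$ for $n\le r$.

**Lemma 2.** *(i) For every positive definite $\sigma$-bandlimited kernel and all real $t,s$, we have $|D_n(t+is)|\le e^{\sigma^2s^2/2}$.*

*(ii) If $K\in TP(\sigma,\ell)$, then $\log D_n$ and each of its derivatives are bounded on compact subsets of $(-\ell,\ell)$, uniformly in $n$.*

*Proof.* By (3), $|D_n(t+is)|\le D_n(is)$. The function $\log D_n(is)$ is even and vanishes at $0$, and its second derivative is $a_n(is)$. This number is either zero or the square of an entry of the Jacobi matrix of $e^{-s\xi}d\mu$. It is therefore at most $\sigma^2$, which proves (i).

Under the hypothesis of (ii), $D_n$ is positive, even and log-concave on $(-\ell,\ell)$, so it is nonincreasing on $[0,\ell)$. Suppose that $\inf_nD_n(t_1)=0$ for some $0<t_1<\ell$. By (i) and Montel's theorem, a subsequence converges to an entire function that equals $1$ at $0$ and vanishes on $[t_1,\ell)$. This is impossible. Thus the $D_n$ are bounded below on $[-t_1,t_1]$, and Cauchy's estimates give (ii). ∎

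## 2. Kaiser Windows and Totally Positive Semi-Wavelets

The length in Proposition 1 shrinks as the bandwidth grows. To keep it fixed we turn to the Kaiser window (Kaiser and Schafer, 1980) and an integrable companion. For $\nu=0,1$ let

$$G_\nu(t)=\frac1{2\pi}\int_{-\pi}^\pi(\cos\theta)^\nu e^{\sigma(\ell\cos\theta+it\sin\theta)}d\theta .$$

With $z=e^{i\theta}$ the exponent is $\lambda_+z+\lambda_-\bar z$, where $\lambda_\pm=\sigma(\ell\pm t)/2$. Expanding in powers of $z$ gives

$$G_0(t)=I_0\big(\sigma\sqrt{\ell^2-t^2}\big),\qquad G_1(t)=\frac{\ell\,I_1(\sigma\sqrt{\ell^2-t^2})}{\sqrt{\ell^2-t^2}}. \tag{7}$$

The substitution $\xi=\sigma\sin\theta$ shows that both are of the form (2). Their measures have the densities

$$\frac{\cosh(\ell\sqrt{\sigma^2-\xi^2})}{\pi\sqrt{\sigma^2-\xi^2}}\quad\text{and}\quad\frac{w(\xi)}{\pi\sigma},\qquad\text{where } w(\xi):=\sinh\big(\ell\sqrt{\sigma^2-\xi^2}\big).$$

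We evaluate (3) as an integral over the unitary group. Reading such integrals as multiplicities is familiar from the study of increasing subsequences (Gessel, 1990; Baik and Rains, 2001). Since

$$(\sin\theta_j-\sin\theta_k)^2=\tfrac14|z_j-z_k|^2\,|1+z_jz_k|^2,$$

Weyl's integration formula gives, for $G_\nu$,

$$H_n(t)=2^{-\nu n}\Big(\frac\sigma2\Big)^{n(n-1)}\int_{U(n)}\chi_\nu(g)\exp\big(\lambda_+\operatorname{tr}g+\lambda_-\overline{\operatorname{tr}g}\big)\,dg. \tag{8}$$

Here $dg$ is normalized Haar measure and, in terms of the eigenvalues $z_j$ of $g$,

$$\chi_0=\prod_{j<k}(1+z_jz_k)\prod_{j<k}(1+\bar z_j\bar z_k),\qquad \chi_1=\overline{\det g}\,\prod_{j\le k}(1+z_jz_k)\prod_{j<k}(1+\bar z_j\bar z_k).$$

For $\chi_1$ we have used $2\cos\theta=\bar z(1+z^2)$.

The product $\prod_{j<k}(1+z_jz_k)$ is the character of the exterior algebra of $\Lambda^2\mathbb C^n$. The product over $j\le k$ is the character of the exterior algebra of $\operatorname{Sym}^2\mathbb C^n$. Hence $\chi_\nu(g)(\operatorname{tr}g)^p(\overline{\operatorname{tr}g})^q$ is the character of a representation for all $p,q\ge0$. Its integral is the multiplicity of the trivial representation, which is nonnegative.

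Thus (8) is a power series in $\lambda_+,\lambda_-$ with nonnegative coefficients, and $\lambda_\pm\ge0$ for $|t|\le\ell$. For $\nu=0$ the constant term is positive. For $\nu=1$ the coefficient of $\lambda_+^n$ is positive, since $(\mathbb C^n)^{\otimes n}$ contains the determinant representation. As $H_n$ is even and $\lambda_+>0$ for $t\ge0$, Lemma 1 gives the following.

**Theorem 1.** *For all $\sigma,\ell>0$ and all $n$, the determinants $H_n$ of the kernels $G_0$ and $G_1$ in (7) are positive on $[-\ell,\ell]$. Both kernels belong to $TP(\sigma,\ell)$, with strict inequality in (1).*

A generator of a Riesz basis of the Paley–Wiener space $B_\sigma$ needs a Fourier transform bounded away from $0$ and $\infty$ on $[-\sigma,\sigma]$. We arrange this by a small perturbation. Let

$$K^\varepsilon(t)=\frac1{\pi\sigma}\int_{-\sigma}^\sigma(w(\xi)+\varepsilon)e^{it\xi}d\xi=G_1(t)+\frac{2\varepsilon}\pi\,\frac{\sin\sigma t}{\sigma t}. \tag{9}$$

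**Proposition 2.** *For all $\sigma,\ell>0$ there is an $\varepsilon_0\in(0,1]$ such that $K^\varepsilon\in TP(\sigma,\ell)$ for $0\le\varepsilon\le\varepsilon_0$.*

*Proof.* Otherwise there are $\varepsilon_k\to0$, indices $n_k$ and points $t_k\in[-\ell,\ell]$ with $D^{\varepsilon_k}_{n_k}(t_k)=0$, where the superscript refers to $K^{\varepsilon_k}$. By Theorem 1 and continuity in $\varepsilon$, we must have $n_k\to\infty$.

For $0\le\varepsilon\le\delta$ we have $h_n(w)\le h_n(w+\varepsilon)\le h_n(w+\delta)$. Apply (F4) to the outer terms and then let $\delta\to0$. It follows that $(2/\sigma)^{2n}h_n(w+\varepsilon)$ has a positive limit as $n\to\infty$ and $\varepsilon\to0$ jointly. Since $a_n(0)=h_n/h_{n-1}$,

$$a^{\varepsilon_k}_{n_k+j}(0)\to\sigma^2/4\quad\text{for each fixed integer } j.$$

By (5) and $b_j(0)=0$, the derivative $a_n^{(m)}(0)$ for $n>m$ is a polynomial in $a_{n-m}(0),\dots,a_{n+m}(0)$ that does not depend on $n$. For $m\ge1$ this polynomial vanishes when its arguments are equal, because constant $a$ and zero $b$ are stationary under (5).

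Since $(\log D_n)''=-a_n$, the Taylor coefficients of $D^{\varepsilon_k}_{n_k}$ converge to those of $e^{-\sigma^2t^2/8}$. By Lemma 2(i) the convergence is uniform on $[-\ell,\ell]$. The limit has no zeros, a contradiction. ∎

The Gaussian limit in this proof is of the kind found by Breuer and Duits (2017).

These kernels retain the exponential concentration of the Slepian function. For $|t|>\ell$, (7) and the bounds $|J_1(x)|\le\min(x/2,1)$ give $|G_1(t)|\le\ell\min\{\sigma/2,\,1/(|t|-\ell)\}$. For fixed $\ell$ and $\sigma\to\infty$, Parseval's formula shows that the total energy of $K^\varepsilon$ is $e^{2\sigma\ell+O(\log\sigma)}$. The fraction outside $[-\ell,\ell]$ is therefore at most $e^{-2\sigma\ell+O(\log\sigma)}$, which is the exponential rate of the least possible fraction (Fuchs, 1964).

**Definition 2.** Fix $\tau>0$, and let $\sigma=2^m\pi$ and $\ell=2\tau$. With $\varepsilon_0$ as in Proposition 2, the *Kaiser semi-scaling function* $\phi_m$ is given by $\hat\phi_m=(w+\varepsilon_0)^{1/2}$ on $[-\sigma,\sigma]$ and $\hat\phi_m=0$ elsewhere.

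The functions $e^{-in2^{-m}\xi}$ form an orthogonal basis of $L^2(-\sigma,\sigma)$. Hence $\{\phi_m(t-n2^{-m})\}_n$ is a Riesz basis of $B_\sigma$, with bounds that depend on $m$, as they do for Slepian semi-wavelets. By Parseval's formula,

$$\sum_n\phi_m(x-n2^{-m})\,\phi_m(y-n2^{-m})=2^{m-1}\sigma\,K^{\varepsilon_0}(x-y). \tag{10}$$

Up to normalization, the left side is the kernel of Walter and Shen with the Slepian function replaced by $\phi_m$. It is totally positive on all of $(-\tau,\tau)\times(-\tau,\tau)$ at every scale.

## 3. An Uncertainty Principle

A positive $\sigma$-bandlimited kernel can have width of order $1/\sigma$, whereas the kernels of Sec. 2 have width about $\sqrt{\ell/\sigma}$. We now show that this loss cannot be avoided.

**Theorem 2.** *Let $K\in TP(\sigma,\ell)$ and $\omega=\pi/(2\ell)$. Then*

$$0\le-\frac{K'(t)}{K(t)}\le\sigma\tan\omega t,\qquad 0\le t<\ell. \tag{11}$$

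*Consequently $K(t)/\cos^{\sigma/\omega}\omega t$ is nondecreasing on $[0,\ell)$, and*

$$K(t)\ge K(0)\cos^{\sigma/\omega}\omega t\quad(|t|<\ell),\qquad|K''(0)|\le\frac{\pi\sigma}{2\ell}\,K(0). \tag{12}$$

*If $k=\sigma/\omega$ is an integer, then $\cos^k\omega t$ belongs to $TP(\sigma,\ell)$ and gives equality in the upper bound of (11) and in (12).*

Thus total positivity improves Bernstein's bound $|K''(0)|\le\sigma^2K(0)$ by the factor $\pi/(2\sigma\ell)$. The two bounds agree at the length given by Proposition 1.

The proof writes (5) in the well-known form of Nahm's equations and compares the solution with the potential of a charged disc. Ward (1990) observed that a continuum limit of Nahm's equations is linearized by Laplace's equation in three dimensions. We use an exact relation of this kind for the operators themselves.

*Proof.* **Step 1: the operators.** Let $e_n$, $0\le n<r$, be an orthonormal basis of a complex Hilbert space. Define

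$$Se_{n-1}=\sqrt{a_n}\,e_n,\qquad Be_n=b_ne_n,$$

with $Se_{r-1}=0$ if $r$ is finite. We have $(\sqrt{a_n})'=\frac12\sqrt{a_n}(b_{n-1}-b_n)$. Hence, by Lemma 2(ii), $S(t)$ and $B(t)$ are bounded operators that depend smoothly in norm on $t\in(-\ell,\ell)$. Equations (5) become

$$S'=\tfrac12[S,B],\qquad B'=[S^*,S]. \tag{13}$$

The self-adjoint operators $T_1=S+S^*$, $T_2=i(S-S^*)$, $T_3=B$ then satisfy

$$[T_2,T_3]=2iT_1',\qquad[T_3,T_1]=2iT_2',\qquad[T_1,T_2]=2iT_3'. \tag{14}$$

Differentiating once more gives

$$T_k''=\tfrac14\sum_{j=1}^3[T_j,[T_j,T_k]]. \tag{15}$$

For a unit vector $\eta$ put

$$p(\eta,t)=\big(\langle T_k(t)\eta,\eta\rangle\big)_{k=1}^3\in\mathbb R^3 .$$

At $t=0$ we have $T_3=0$. Also $T_1\cos\theta+T_2\sin\theta=e^{i\theta}S+e^{-i\theta}S^*$ is unitarily equivalent to the Jacobi matrix of $\mu$, so its norm is at most $\sigma$. Therefore $p(\eta,0)$ lies in the disc

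$$E=\{(x,y,0):x^2+y^2\le\sigma^2\}.$$

**Step 2: harmonic functions.** Through a point $(\eta,t)$ draw the four curves

$$\gamma_0(s)=(\eta,t+s),\qquad\gamma_j(s)=(e^{isT_j(t)/2}\eta,\,t),\quad j=1,2,3.$$

Let $\partial_j$ and $\partial_j^2$ denote the first and second derivatives along $\gamma_j$ at $s=0$, and put $q=\partial_0p$. By (14), for $j\ge1$,

$$\partial_jp_k=\tfrac i2\langle[T_k,T_j]\eta,\eta\rangle=\sum_l\epsilon_{jkl}\,q_l,\qquad\partial_j^2p_k=-\tfrac14\langle[T_j,[T_j,T_k]]\eta,\eta\rangle,$$

where $\epsilon_{jkl}$ is the alternating symbol. Together with (15), these give

$$\sum_{j=0}^3\partial_j^2p_k=0,\qquad\sum_{j=0}^3\partial_jp_k\,\partial_jp_l=q_kq_l+(|q|^2\delta_{kl}-q_kq_l)=|q|^2\delta_{kl}.$$

By the chain rule, every function $V$ that is harmonic near $p(\eta,t)$ satisfies

$$\sum_{j=0}^3\partial_j^2(V\circ p)=|q|^2(\nabla^2V)(p)=0. \tag{16}$$

**Step 3: comparison.** For $(x,y,z)\notin E$ define $V\in(0,\pi/2)$ by

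$$(x^2+y^2)\cos^2V+z^2\cot^2V=\sigma^2,$$

and put $V=0$ on $E$. Then $1-2V/\pi$ is the classical conductor potential of the disc. Thus $V$ is continuous on $\mathbb R^3$ and harmonic off $E$. We claim that

$$V(p(\eta,t))\le\omega t\qquad(\|\eta\|=1,\ 0\le t<\ell). \tag{17}$$

Fix $t_1\in(0,\ell)$ and $\varepsilon>0$. For unit $\eta$ and $0\le t\le t_1$ let

$$\Phi(\eta,t)=V(p(\eta,t))-\frac{\pi t}{2t_1}-\varepsilon t(t_1-t).$$

Then $\Phi\le0$ at $t=0$ and at $t=t_1$. Suppose that $M=\sup\Phi>0$.

The $T_j$ and their derivatives are bounded on $[0,t_1]$. Hence, on the set where $\Phi>M/2$, the variable $t$ keeps a fixed distance from $0$ and $t_1$, and $p$ stays in a compact set disjoint from $E$. Taylor's formula and (16) give, uniformly on this set,

$$\sum_{j=0}^3\big\{\Phi(\gamma_j(\delta))+\Phi(\gamma_j(-\delta))-2\Phi(\eta,t)\big\}=2\varepsilon\delta^2+O(\delta^3).$$

Fix $\delta>0$ so small that the right side is at least $\varepsilon\delta^2$. At every point of the set, one of the eight values $\Phi(\gamma_j(\pm\delta))$ then exceeds $\Phi(\eta,t)$ by at least $\varepsilon\delta^2/8$. This is impossible when $\Phi(\eta,t)$ is close enough to $M$. Hence $\Phi\le0$, and (17) follows on letting $\varepsilon\to0$ and $t_1\to\ell$.

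**Step 4: conclusion.** For $\eta=e_0$ we have $p=(0,0,b_0)$ and $V(p)=\arctan(|b_0|/\sigma)$. Also $b_0=-K'/K\ge0$ on $[0,\ell)$, since $K$ is even and log-concave. Thus (17) gives (11). Integrating (11), and dividing it by $t$ as $t\to0$, gives the remaining assertions up to (12).

For $K=\cos^k\omega t$, induction with (4) gives $H_n=c_n\cos^{n(k+1-n)}\omega t$ with $c_n>0$ for $n\le k+1=r$. By Lemma 1 this kernel belongs to $TP(k\omega,\ell)$, and it gives equality. ∎

Letting $\ell\to\infty$ in (11) shows that an even bandlimited kernel that is totally positive on the whole line is constant.

## 4. A Parametrization of the Kernels

By Favard's theorem, the positive definite bandlimited kernels with $K(0)=1$ correspond one to one to the bounded positive sequences $(a_n(0))$. These parameters do not readily show whether $K$ is totally positive on a given length. The situation changes if the same functions $a_n$ are read at the end of the interval.

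**Theorem 3.** *Fix $\ell>0$. Let $\mathcal P_\ell$ be the set of even bandlimited kernels, of any bandwidth, that satisfy $K(0)=1$ and are totally positive on some length greater than $\ell$. Then*

$$K\longmapsto(\alpha_n)_{1\le n<r},\qquad\alpha_n=\frac{H_{n+1}(\ell)H_{n-1}(\ell)}{H_n(\ell)^2},$$

*is a bijection from $\mathcal P_\ell$ onto the set of all bounded sequences of positive numbers, whether infinite, finite or empty.*

A kernel in $TP(\sigma,\ell)$ lies in $\mathcal P_{\ell'}$ for every $\ell'<\ell$, so every kernel of Definition 1 that is totally positive on some length is described in this way. The proof solves a Dirichlet problem for (5). For finite matrices, problems of this kind for Nahm's equations go back to Donaldson (1984).

*Proof.* Let $K\in\mathcal P_\ell$. By Lemmas 1 and 2, the $\alpha_n$ are positive and bounded, and the functions $u_n=\log(H_n/H_n(\ell))$ are uniformly bounded on $[-\ell,\ell]$. If $r$ is finite, then $u_r$ is linear and even, hence zero, and we put $\alpha_n=0$ and $u_n=0$ for $n\ge r$. By (4),

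$$-u_n''=\alpha_n\,e^{u_{n-1}+u_{n+1}-2u_n},\qquad u_n(\pm\ell)=0\quad(n\ge1),\qquad u_0=0. \tag{18}$$

**Uniqueness.** Let $d_n$ be the difference of two uniformly bounded solutions of (18). By the mean value theorem,

$$-d_n''=c_n(t)(d_{n-1}+d_{n+1}-2d_n),\qquad0\le c_n(t)\le C.$$

Let $M=\sup_{n,t}d_n(t)\ge0$. The function $y=M-d_n$ is nonnegative and satisfies $y''\le2Cy$ and $y(\pm\ell)=M$. Comparison with a hyperbolic cosine gives $y\ge M/\cosh(\sqrt{2C}\,\ell)$. The infimum of the left side over $n$ and $t$ is $0$, so $M=0$.

By symmetry the two solutions coincide. Since $u_1$ and the condition $K(0)=1$ determine $K$, the map is one to one.

**Existence of a solution.** Let a bounded positive sequence be given. Extend it by zeros if it is finite, and put $A=\sup\alpha_n$.

For continuous $Q\ge0$ the scalar problem $-u''=Qe^{-2u}$, $u(\pm\ell)=0$, has exactly one solution, the minimizer of the strictly convex functional $\int(u'^2+Qe^{-2u})$. The solution is nonnegative, and it is even if $Q$ is even. Since the right side is nonincreasing in $u$, the comparison principle applies.

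Start from $u_n^{(0)}=0$, keep $u_0^{(k)}=0$, and let $u_n^{(k+1)}$ solve the scalar problem with

$$Q=\alpha_n\exp\big(u_{n-1}^{(k)}+u_{n+1}^{(k)}\big).$$

Put $Z(t)=A(\ell^2-t^2)/2$. If $u^{(k)}_{n\pm1}\le Z$, then $Qe^{-2Z}\le A=-Z''$. Induction therefore gives

$$0\le u_n^{(k)}\le u_n^{(k+1)}\le Z.$$

Passing to the limit in the equivalent integral equations yields an even, uniformly bounded solution of (18). Its derivatives of each order are also uniformly bounded.

The differential equations in (18) form an ordinary differential equation in the Banach space of bounded sequences, with a locally Lipschitz right side. The solution therefore extends to an even bounded solution on $[-\ell',\ell']$ for some $\ell'>\ell$.

**The kernel.** Put $K=e^{u_1-u_1(0)}$. Define $C_0=1$, $C_1=e^{-u_1(0)}$ and $C_{n+1}C_{n-1}=\alpha_nC_n^2$ for $1\le n<r$. Induction with (4) shows that the determinants of $K$ are $H_n=C_ne^{u_n}>0$ for $n\le r$, and that $H_{r+1}=0$ if $r$ is finite. In particular $a_n(\ell)=\alpha_n$.

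It remains to show that $K$ has the form (2). The $a_n$ and $b_n$ are uniformly bounded on $[-\ell',\ell']$, so we can form $S$ and $B$ as in Sec. 3. Let

$$L=S-S^*-B,\qquad X=\tfrac12(S+S^*).$$

By (13), $L'=[L,X]$. Moreover

$$Xe_0=\tfrac12(L+b_0)e_0=-\tfrac12(L^*+b_0)e_0.$$

Hence $v_k=\langle L^ke_0,e_0\rangle$ satisfies $v_k'=v_{k+1}+b_0v_k$. Since $K'=-b_0K$, it follows that $K^{(k)}=Kv_k$ for all $k$.

The derivatives of $K$ therefore grow at most geometrically, and Taylor's formula gives

$$K(t)=\langle e^{tL(0)}e_0,e_0\rangle.$$

The $u_n$ are even, so $B(0)=0$ and $L(0)$ is bounded and skew-adjoint. The spectral theorem gives (2), and the rank is $r$ by (3). By Lemma 1, $K$ is totally positive on length $\ell'$. ∎

## 5. Totally Positive Kernels in Density Estimation

Let $X_1,\dots,X_N$ be an i.i.d. sample from a density $f$ on $I=(-\tau,\tau)$, and let $K\in TP(\sigma,2\tau)$. We use the kernel estimator with the usual boundary normalization,

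$$f_N(x)=\frac1{N\kappa(x)}\sum_{j=1}^NK(x-X_j),\qquad\kappa(x)=\int_IK(x-y)\,dy,\qquad x\in I. \tag{19}$$

By (10), the choice $K=K^{\varepsilon_0}$ makes this a linear semi-wavelet estimator.

**Proposition 3.** *Fix $\tau>0$.*

*(a) For every $K\in TP(\sigma,2\tau)$, the estimator $f_N$ is positive on $I$. For every constant $c$, the function $Ef_N-c$ has no more sign changes on $I$ than $f-c$.*

*(b) If $f$ is a quadratic polynomial on $I$, then as $\sigma\to\infty$,*

$$\inf_{K\in TP(\sigma,2\tau)}|Ef_N(0)-f(0)|\ge\Big(\frac2\pi+o(1)\Big)\frac\tau\sigma|f''|.$$

*(c) Let $K=K^\varepsilon$ with $\ell=2\tau$ and $0\le\varepsilon\le\varepsilon_0$. If $f$ is bounded and twice continuously differentiable on $I$, then for each $x\in I$, as $\sigma\to\infty$,*

$$Ef_N(x)-f(x)=\frac\tau\sigma f''(x)+o(\sigma^{-1}),\qquad\operatorname{Var}f_N(x)=O(\sqrt\sigma/N).$$

*Proof.* By Lemma 1, $K>0$ on $(-2\tau,2\tau)$. Also

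$$\kappa(x)(Ef_N(x)-c)=\int_IK(x-y)(f(y)-c)\,dy,$$

so (a) follows from (F1).

In (b) the bias equals $\frac12f''\int_It^2K/\int_IK$. Let $\omega=\pi/(4\tau)$ and $C(t)=\cos^{\sigma/\omega}\omega t$. By Theorem 2, $K/C$ is a nondecreasing function of $|t|$. Chebyshev's inequality for similarly ordered functions, followed by Laplace's method, gives

$$\frac{\int_It^2K}{\int_IK}\ge\frac{\int_It^2C}{\int_IC}=\frac{1+o(1)}{\sigma\omega},$$

which is (b).

For (c) put $h=\sqrt{2\tau/\sigma}$. From (7), (9) and $I_1(y)\sim e^y/\sqrt{2\pi y}$ we obtain $K(hs)/K(0)\to e^{-s^2/2}$ for each $s$. Since $K$ is even and log-concave on $(-2\tau,2\tau)$, this ratio is at most $e^{(1-|s|)/3}$ for $|hs|<2\tau$ once $\sigma$ is large.

Expand $f$ to second order on a symmetric neighborhood of $x$. The linear term cancels, and the rest of $I$ contributes an exponentially small amount. Dominated convergence gives the bias $\frac12h^2f''(x)+o(h^2)$. The variance is at most

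$$\frac1{N\kappa(x)^2}\int_IK(x-y)^2f(y)\,dy=O\Big(\frac1{Nh}\Big).\qquad∎$$

With $\sigma$ of order $N^{2/5}$, the estimator in (c) has pointwise mean square error $O(N^{-4/5})$. By (b), no estimator (19) with a kernel in $TP(\sigma,2\tau)$ attains this rate for all such $f$ when $\sigma=o(N^{2/5})$. A kernel that is only required to be nonnegative, such as Jackson's, attains it with $\sigma$ of order $N^{1/5}$. Total positivity therefore squares the order of the bandwidth required.

## 6. Examples

**Example 1.** *Raised cosines.* Let $K(t)=\beta+\cos t$ with $\beta>0$. The rank is $3$, and (4) gives $H_2=1+\beta\cos t$ and $H_3=\beta$. By Lemma 1, the greatest length of total positivity is $\arccos(-\min\{\beta,1/\beta\})$. It equals $\pi$ for the Hann window, $\beta=1$. The Hamming window, $\beta=0.54/0.46$, is positive everywhere but is totally positive only up to length about $0.82\pi$.

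**Example 2.** *The sinc function.* For $K(t)=\sin t/t$ we have $\sigma=1$ and $\ell=\pi$. Then $-K'/K=1/t-\cot t$ and $\tan(t/2)=1/\sin t-\cot t$, so the upper bound in (11) reduces to $\sin t\le t$.

**Example 3.** *The Slepian semi-wavelet kernel.* The kernel of Walter and Shen has spectral density proportional to the square of the Fourier transform of the first Slepian function. By Proposition 1 it is totally positive on length $2^{-m-1}$. For large $\sigma\tau$ the Slepian function is close to a multiple of $e^{-\sigma t^2/(2\tau)}$ (Slepian, 1965), so this kernel has width about $\sqrt{2\tau/\sigma}$. This is also the width of (10). Replacing the Slepian function by $\phi_m$ thus gives total positivity on the whole concentration interval with the same asymptotic resolution.

## 7. Conclusions

Bandlimiting and total positivity are compatible on every bounded interval. The even kernels that have both properties form a family with infinitely many free parameters. This family contains the Kaiser window and a semi-wavelet kernel at every scale.

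Its members obey an uncertainty principle whose bound is attained by the powers of the cosine. The least width at bandwidth $\sigma$ is of order $\sigma^{-1/2}$. This is the scaling that Walter and Shen obtained by holding the concentration interval fixed, and it turns out to be the best order that total positivity permits.

For the Slepian kernel itself we have proved total positivity only on length $\pi/(2\sigma)$. Whether it holds on a fixed length as $\sigma\to\infty$ is left open. We have also not treated kernels that are not even or not bandlimited.

## References

Baik, J., Rains, E. M. (2001). Algebraic aspects of increasing subsequences. *Duke Math. J.* 109:1–65.

Belton, A., Guillot, D., Khare, A., Putinar, M. (2023). Totally positive kernels, Pólya frequency functions, and their transforms. *J. Anal. Math.* 150:83–158. arXiv:2006.16213.

Berens, H., DeVore, R. (1980). A characterization of Bernstein polynomials. In: *Approximation Theory III*. New York: Academic Press, pp. 213–219.

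Breuer, J., Duits, M. (2017). Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients. *J. Amer. Math. Soc.* 30:27–66.

Celsus, A. F., Deaño, A., Huybrechs, D., Iserles, A. (2022). The kissing polynomials and their Hankel determinants. *Trans. Math. Appl.* 6(1).

Donaldson, S. K. (1984). Nahm's equations and the classification of monopoles. *Comm. Math. Phys.* 96:387–407.

Fuchs, W. H. J. (1964). On the eigenvalues of an integral equation arising in the theory of band-limited signals. *J. Math. Anal. Appl.* 9:317–330.

Gessel, I. M. (1990). Symmetric functions and P-recursiveness. *J. Combin. Theory Ser. A* 53:257–285.

Gröchenig, K., Stöckler, J. (2013). Gabor frames and totally positive functions. *Duke Math. J.* 162:1003–1031.

Kaiser, J. F., Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Trans. Acoust. Speech Signal Process.* 28:105–107.

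Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford: Stanford University Press.

Löwner, K. (1934). Über monotone Matrixfunktionen. *Math. Z.* 38:177–216.

Pólya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* 24:312–324.

Pólya, G., Schoenberg, I. J. (1958). Remarks on de la Vallée Poussin means and convex conformal maps of the circle. *Pacific J. Math.* 8:295–334.

Rietsch, K. (2003). Totally positive Toeplitz matrices and quantum cohomology of partial flag varieties. *J. Amer. Math. Soc.* 16:363–392.

Schoenberg, I. J. (1951). On Pólya frequency functions. I. The totally positive functions and their Laplace transforms. *J. Analyse Math.* 1:331–374.

Slepian, D. (1965). Some asymptotic expansions for prolate spheroidal wave functions. *J. Math. and Phys.* 44:99–140.

Szegő, G. (1975). *Orthogonal Polynomials*. 4th ed. Providence: American Mathematical Society.

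Walter, G. G., Shen, X. (2005). Wavelet like behavior of Slepian functions and their use in density estimation. *Commun. Statist. Theory Methods* 34:687–711.

Ward, R. S. (1990). Linearization of the SU(∞) Nahm equations. *Phys. Lett. B* 234:81–84.

Whitney, A. M. (1952). A reduction theorem for totally positive matrices. *J. Analyse Math.* 2:88–92.
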